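# Envy Free Chain Store Pricing: Nearly Tight Approximation Bounds

Claude

*Autonomous unpublished manuscript*

*Abstract*—A seller opens stores at some of $n$ locations, sets their prices, and earns revenue minus establishment costs. Fazli, Nikparto and Saghaian claimed a $(1-\frac1e)$-approximation when all prices are equal and left different prices open. Their claim is false unless P = NP. We determine the correct ratio up to a factor $n^\epsilon$, for both equal and different prices. Let $L\le n$ be the number of binary orders of magnitude among the populations of the locations or among the positive valuations, whichever is smaller. For every fixed $\epsilon>0$ we give deterministic polynomial-time algorithms with ratio $\epsilon\sqrt n+3$ for equal prices and $\epsilon\sqrt{nL}+3$ for different prices. Even with equal costs, ratio $n^{1/2-\epsilon}$ is NP-hard for equal prices, and ratio $n^{(1+\lambda)/2-\epsilon}$ is NP-hard for different prices with $L\le n^\lambda$, for each rational $\lambda\in[0,1]$. The algorithms also trade time for ratio. For polynomial ratios this trade-off is essentially optimal under the randomized Exponential Time Hypothesis.

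## I. INTRODUCTION

Suppose that a retailer is planning its branches in a region. Each branch costs money to open, and each customer goes wherever the deal is best. A branch may bring in only slightly more than it costs. If a cheaper branch draws away a few of its customers, its whole profit disappears. We ask how well branches and prices can be chosen in this situation.

Without establishment costs this is unit-demand envy-free pricing. Guruswami et al. [2] gave a logarithmic approximation for it, and Chen, Ghosh and Vassilvitskii [3] solved a metric version exactly. Fazli, Nikparto and Saghaian [1] added establishment costs. Their Theorems 3.5 and 4.2 claim a $(1-\frac1e)$-approximation for equal prices. The proofs use the greedy bound for monotone submodular functions [4], but that bound concerns revenue and does not survive the subtraction of costs. These theorems therefore have to be replaced, and no constant ratio can replace them unless P = NP.

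The difficulty of net profit is known in facility location. Feige et al. [5] note its inapproximability and give guarantees that depend on the margin of the optimum. Other guarantees concern a shifted objective [6], discount revenue and cost differently [7], or depend on curvature [8]. None of these gives a worst-case ratio for net profit. Closest to our model, Panin and Plyasunov [9] showed that location and pricing problems with equal or different prices are Poly-APX-complete.

At one fixed price the problem is a combinatorial auction in which stores bid for locations. An $O(\sqrt n)$ ratio for equal prices can thus be extracted from Lehmann, O'Callaghan and Shoham [10] or from Dobzinski, Nisan and Schapira [11]. This view fails for different prices, because the seller cannot keep a customer from moving to a cheaper store. For that case we know of no earlier general ratio better than the factor $n$ given by the best single store.

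In this paper we obtain the following bounds for every fixed $\epsilon>0$. The parameter $L$ is defined in Section II, and $\lambda\in[0,1]$ is rational.

| Prices | Polynomial time, arbitrary costs | NP-hard, even for equal costs |
|---|---|---|
| Equal | $\epsilon\sqrt n+3$ | $n^{1/2-\epsilon}$ |
| Different | $\epsilon\sqrt{nL}+3$ | $n^{(1+\lambda)/2-\epsilon}$ when $L\le n^\lambda$ |

The main result is the second row (Theorems 5.2 and 6.3). It shows that different prices can be approximated within $O(\sqrt n)$ when populations are equal, and within $O(\sqrt{n\log n})$ when they are polynomially bounded. The lower bounds for $\lambda>0$ necessarily use exponentially large populations.

We also determine the time needed for smaller ratios. For $L\le n^\lambda$ and rational $0<\rho<(1+\lambda)/2$, ratio $n^\rho$ is achieved in time $2^{O(n^\gamma\log n)}$ times a polynomial in the input length, where
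$$\gamma=\min\{1-\rho,\ 1+\lambda-2\rho\}.$$
Under the randomized Exponential Time Hypothesis, $\gamma$ cannot be lowered (Theorem 5.4). For equal prices the same holds with $\lambda=0$.

Several ingredients come from earlier work. Charging a uniform toll per location follows [11]. Encoding the edges of a graph as customers is standard (see [5], [10]), and Theorem 3.1 only adapts it to this model. Geometric levels of prices and populations appear in the hardness proofs of [12]–[14].

## II. THE MODEL

There are $n$ locations. Location $i$ has a positive integer population $k_i$, and a store at location $j$ costs $c_j\ge0$. The customers at $i$ have valuation $v_{i,j}\ge0$ for buying at $j$. All data are rational and written in binary. A location without customers can be modelled by zero valuations. We assume that some valuation is positive.

A *solution* is a set $S$ of stores with prices $\pi(j)\ge0$. Location $i$ buys at one store $j\in S$ maximizing $v_{i,j}-\pi(j)$, provided that this maximum is nonnegative. As usual, ties go to the higher price, and remaining ties are broken arbitrarily. Let $B_j$ be the set of locations that buy at $j$, and write $k(B)=\sum_{i\in B}k_i$. The profit of store $j$ is
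$$q_j=\pi(j)\,k(B_j)-c_j .$$
We maximize $\sum_{j\in S}q_j$ and call the maximum OPT. In the "Equal prices" versions $\pi$ must be constant. In the "Equal costs" versions all $c_j$ have the same value $C$.

An *$R$-approximation* returns a solution of profit at least $\mathrm{OPT}/R$. In this convention [1] claims $R=e/(e-1)$. Running times omit factors polynomial in the input length.

For $x>0$ let $\langle x\rangle=2^{\lfloor\log_2x\rfloor}$, so that $\langle x\rangle\le x<2\langle x\rangle$. Define
$$L=\min\Big\{\,\big|\{\langle k_i\rangle\}\big|,\ \big|\{\langle v_{i,j}\rangle: v_{i,j}>0\}\big|\,\Big\}.$$
Then $L\le n$ and $L\le1+\log_2\max_ik_i$.

We write $\alpha(F)$ for the independence number of a graph $F$. Zuckerman [15] proved that, for every $\epsilon>0$, approximating a maximum independent set in $N$-vertex graphs within $N^{1-\epsilon}$ is NP-hard.

## III. EQUAL PRICES-EQUAL COSTS

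We first show that Algorithm 1 of [1] misses its claimed ratio. For each price, that algorithm adds stores in greedy order of revenue and keeps the most profitable prefix.

Take 12 locations of population 1, arranged in four rows of three, and let $C=2$. For $a=1,\dots,4$, the locations of row $a$ value site $a$ at 1. The four locations of the first column value site 5 at 1. All other valuations are 0.

At price 1 the algorithm starts with site 5 and earns 2. Every later site adds revenue at most 2, so no prefix earns more. Sites $1,\dots,4$ together earn 4, and $2/4<1-\frac1e$.

No other polynomial-time algorithm can achieve the claimed ratio either, unless P = NP.

**Theorem 3.1:** For every $\epsilon>0$, "Equal prices-Equal costs" is NP-hard to approximate within $n^{1/2-\epsilon}$. This holds even if all $k_i=1$ and $v_{i,j}=\max\{0,2-d_{i,j}\}$, where $d$ is the distance in an unweighted graph on the locations.

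*Proof:* Let $F$ have $N\ge3$ vertices. Subdivide every edge once, and attach leaves to each original vertex until its degree is $N$. The nodes of the resulting graph are the locations, so $n\le N(N+1)$. Put $C=N$.

A store with price above 1 earns revenue at most 2. A store with price in $(0,1]$ sells only in its closed neighborhood. That neighborhood has $N+1$ nodes for an original vertex and at most 3 nodes otherwise.

Hence a store with $q_j>0$ is an original vertex, serves its entire closed neighborhood, and has $q_j\le1$. Two such stores cannot be adjacent in $F$, since both would serve the subdividing node. So a solution of profit $x$ yields an independent set of size at least $x$.

Conversely, opening an independent set at price 1 earns 1 per store. Thus $\mathrm{OPT}=\alpha(F)$, and the theorem follows from [15]. ■

## IV. EQUAL PRICES-DIFFERENT COSTS

We now give the algorithm for equal prices. Its three lemmas are stated so that they also apply to different prices. Let $P_t\ge0$ be the maximum profit of a solution with at most $t$ stores, in the version under consideration.

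**Lemma 4.1:** Order the stores of any solution by decreasing $q_j$. The first $t$ stores (or all of them, if there are fewer) have total profit at most $P_t$. Each later store has $q_j\le P_t/t$. In particular, $\mathrm{OPT}\le(n/t)P_t$ for $t\le n$.

*Proof:* Close all but the first $t$ stores. If $j$ remains open, it is still a best choice for every location in $B_j$, and so these locations still pay at least $\pi(j)$. This proves the first claim. A later store earns at most the average of the first $t$. Summing over at most $n$ stores gives the last claim. ■

An *offer* is a pair $(j,p)$ of a site and a positive price. Fix a *toll* $\tau>0$. A *band* is a set $\mathcal O$ of offers together with a set $H$ of locations such that, for every $(j,p)\in\mathcal O$,
$$pk_i\ge\tau\ \text{ for } i\in H,\qquad pk_i\le2\tau\ \text{ for } i\notin H. \tag{1}$$

Algorithm 1 opens a store only if it remains profitable after paying the toll for every new location of $H$ that can afford it. Offers are scanned from cheap to expensive, so that a customer who moves to a later store pays no less.

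---
**Algorithm 1** Sweep of a band $(\mathcal O,H)$

1. Set $X=\emptyset$.
2. **for** each $(j,p)\in\mathcal O$, in nondecreasing order of $p$, **do**
3. &emsp; Set $Y=\{i\in H\setminus X: v_{i,j}\ge p\}$.
4. &emsp; **if** $\sum_{i\in Y}(pk_i-\tau)>c_j$, open $j$ at price $p$ and add $Y$ to $X$.
5. **return** the opened stores and their prices.
---

**Lemma 4.2:** Let $X$ be the final set in Algorithm 1.

(a) The output is a solution of profit at least $\tau|X|$.

(b) If $(j,p)\in\mathcal O$ and $B\subseteq\{i:v_{i,j}\ge p\}\setminus X$, then $p\,k(B)-c_j\le2\tau|B|$.

*Proof:* (a) Once $j$ is opened, every later offer at $j$ has $Y=\emptyset$ and is rejected. So each store receives one price.

Let $i\in Y$ when $(j,p)$ is accepted. Location $i$ cannot afford any store opened earlier, for otherwise it would already be in $X$. It can afford $j$, and all later stores have price at least $p$. So it pays at least $p$ in the output. The accepted sets $Y$ partition $X$, and each satisfies $p\,k(Y)-c_j>\tau|Y|$. Summing proves (a).

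(b) By (1), $p\,k(B\setminus H)\le2\tau|B\setminus H|$. If $(j,p)$ was accepted, then every location of $H$ that can afford it lies in $X$. Hence $B\cap H=\emptyset$, and we are done.

If it was rejected, then $B\cap H$ is contained in the set $Y$ of that step. All terms of the sum in line 4 are nonnegative by (1). Therefore $p\,k(B\cap H)-c_j\le\tau|B\cap H|$. Adding the bound for $B\setminus H$ proves (b). ■

Say that a family of bands *covers* a solution if, for each store $j$ with $q_j>0$, some band contains an offer $(j,p)$ with
$$\pi(j)\le p\le\min_{i\in B_j}v_{i,j}.$$

**Lemma 4.3:** Let $r,b,t$ be positive integers with $t\ge2nb/r^2$ and $P_t>0$, and put $\tau=rP_t/(2n)$. Suppose that an optimal solution is covered by a family of bands, at most $b$ of which have $H\ne\emptyset$. Let $A$ be the largest of $P_t$ and the profits of the sweeps of these bands. Then $\mathrm{OPT}\le(2r+1)A$.

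*Proof:* The $t$ most profitable stores of the optimal solution contribute at most $P_t$. Assign each remaining store with $q_j>0$ to a band that covers it. Call the store *hit* if $B_j$ meets the final set $X$ of its band.

The sets $B_j$ are disjoint, so a band has at most $|X|$ hit stores. By Lemma 4.2(a), $|X|\le A/\tau$. Also $X=\emptyset$ when $H=\emptyset$. By Lemma 4.1, the hit stores contribute at most
$$b\cdot\frac A\tau\cdot\frac{P_t}{t}=\frac{2nb}{rt}\,A\le rA .$$

If $j$ is not hit, Lemma 4.2(b) gives $q_j\le p\,k(B_j)-c_j\le2\tau|B_j|$. These stores contribute at most $2\tau n=rP_t$ in total. Altogether, $\mathrm{OPT}\le P_t+rA+rP_t\le(2r+1)A$. ■

**Theorem 4.4:** For every integer $r\ge1$, "Equal prices-Different costs" has a deterministic $(2r+1)$-approximation running in time $n^{O(\lceil n/r^2\rceil)}$. In particular, for every fixed $\epsilon>0$ it has a polynomial-time $(\epsilon\sqrt n+3)$-approximation.

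*Proof:* Let $W$ be the set of positive valuations. As observed in [1, Lemma 3.4], it suffices to consider prices in $W$, because raising the common price to the next valuation loses no buyer. Put $t=\lceil2n/r^2\rceil$. Compute $P_t$ by trying all prices in $W$ and all sets of at most $t$ stores. If $P_t=0$, then $\mathrm{OPT}=0$ by Lemma 4.1.

Otherwise put $\tau=rP_t/(2n)$. For each $p\in W$, sweep the band
$$\mathcal O=\{(j,p):1\le j\le n\},\qquad H=\{i:pk_i\ge\tau\}.$$
Every sweep produces equal prices. Return the best solution found, including the one of profit $P_t$.

The band of the optimal price covers an optimal solution, so Lemma 4.3 applies with $b=1$. For the last statement take $r=\lceil\epsilon\sqrt n/2\rceil$, which gives $t\le\lceil8/\epsilon^2\rceil$. ■

## V. DIFFERENT PRICES-EQUAL COSTS

In Theorem 3.1 every edge uses a location of its own, which is why the exponent is $1/2$. With different prices, many edges can be represented without new locations. We place the vertices on levels, and we represent an edge between two levels by letting the cheaper store take a customer from the more expensive one.

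**Lemma 5.1:** Let $F$ be a graph on $N$ vertices, with a level $\ell(u)\in\{0,\dots,\Lambda-1\}$ for each vertex $u$. Suppose that every vertex has at most $\Delta$ neighbors on each level, where $\Delta$ is an integer. For any $n\ge N(\Delta+1)$ one can construct, in time polynomial in $n$ and $\Lambda$, an instance with $n$ locations, equal costs and $L\le\Lambda$ such that
$$\alpha(F)/2\le\mathrm{OPT}\le\alpha(F).$$
Any solution of profit $x$ yields an independent set of size at least $x$. If $\Lambda=1$, all of this also holds with equal prices.

*Proof:* Put $M=4N$, $p_\ell=M^{-\ell}$ and $C=\Delta+\frac12$. Give each vertex $u$ a set $T_u$ of exactly $\Delta+1$ locations, all of level $\ell(u)$. It consists of:

- a *home* location, also called $u$;
- one location for each edge $uw$ with $\ell(w)=\ell(u)$, shared with $T_w$;
- as many private locations as are needed.

The *guests* of $u$ are the homes of its neighbors on levels below $\ell(u)$. A location of level $\ell$ has population $M^\ell$. It values site $u$ at $p_\ell$ if it belongs to $T_u$ or is a guest of $u$. All other valuations are 0. Pad the instance to $n$ locations with locations of population 1 and zero valuations. Clearly $L\le\Lambda$.

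Let $I$ be an independent set, and open each $u\in I$ at price $p_{\ell(u)}$. A location in $T_u$ can afford $u$ and no other open store, and it pays 1 in total. So $q_u\ge\frac12$, and $\mathrm{OPT}\ge\alpha(F)/2$. These prices are equal if $\Lambda=1$.

For the other direction, consider any solution and a store $u$ with $q_u>0$. It must be a home, and $0<\pi(u)\le1$. Whenever $\pi(u)\le p_\ell$, the guests on levels below $\ell$ together pay $u$ at most
$$N M^{\ell-1}\pi(u)\le\frac{\pi(u)}{2p_\ell}\le\frac12. \tag{2}$$

Suppose that $\pi(u)>p_{\ell(u)}$. Let $\ell<\ell(u)$ be the largest level with $\pi(u)\le p_\ell$. Only guests of level at most $\ell$ can buy at $u$. At most $\Delta$ of them have level $\ell$, and each of those pays at most 1. By (2), the revenue is at most $\Delta+\frac12=C$, a contradiction.

So $\theta=\pi(u)/p_{\ell(u)}$ is at most 1. Each location in $T_u$ pays $u$ at most $\theta$. By (2), all guests together pay at most $\theta/2$. Comparing the revenue with $C$ gives three facts:

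1. $q_u\le1$.
2. Every location of $T_u$ buys at $u$.
3. $\theta>(\Delta+\frac12)/(\Delta+\frac32)\ge\frac13>\frac1M$, and hence $p_{\ell(u)+1}<\pi(u)\le p_{\ell(u)}$.

Now suppose that two adjacent vertices $u,w$ both have positive profit. If their levels agree, their shared location contradicts fact 2. If $\ell(w)<\ell(u)$, then the home $w$ values both stores equally, while fact 3 gives
$$\pi(u)\le p_{\ell(u)}\le p_{\ell(w)+1}<\pi(w).$$
So the home $w$ does not buy at $w$, again contradicting fact 2.

The stores of positive profit therefore form an independent set. By fact 1, its size is at least the total profit. ■

**Theorem 5.2:** For every rational $\lambda\in[0,1]$ and every $\epsilon>0$, "Different prices-Equal costs" is NP-hard to approximate within $n^{(1+\lambda)/2-\epsilon}$ on instances with $L\le n^\lambda$.

*Proof:* Given a graph on $N$ vertices, put $\Lambda=\lfloor N^{2\lambda/(1+\lambda)}\rfloor\le N$. Split the vertices into $\Lambda$ levels of size at most $\Delta=\lceil N/\Lambda\rceil$. Then
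$$N(\Delta+1)\le3N^2/\Lambda\le6N^{2/(1+\lambda)}.$$
Apply Lemma 5.1 with $n=\lceil6N^{2/(1+\lambda)}\rceil$. We have $L\le\Lambda\le n^\lambda$, $n\ge N$ and $n^{(1+\lambda)/2}\le7N$. The stated ratio would thus approximate maximum independent set within $14N^{1-\epsilon}$, which is NP-hard by [15]. ■

The same reduction bounds the time needed for smaller ratios. We assume the randomized Exponential Time Hypothesis (rETH), under which no bounded-error algorithm decides 3SAT formulas with $s$ clauses in time $2^{o(s)}$. We use the constant-degree case of a theorem of Chalermsook, Laekhanukit and Nanongkai.

**Theorem 5.3:** ([13, Theorem 5.2]) For every sufficiently small $\eta>0$ there are a constant $d\ge2$ and a randomized polynomial-time reduction with the following properties. It maps a 3SAT formula with $s$ clauses to a graph $F_0$ of maximum degree at most $d$ on $N_0=O(s^{1+\eta})$ vertices. With high probability, $\alpha(F_0)\ge N_0d^{-\eta}$ if the formula is satisfiable, and $\alpha(F_0)\le N_0d^{-(1-\eta)}$ otherwise.

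**Theorem 5.4:** Let $\lambda\in[0,1]$ and $0<\rho<(1+\lambda)/2$ be rational. Let $\gamma=\min\{1-\rho,\,1+\lambda-2\rho\}$ and $0<\epsilon<\gamma$. Under rETH, no $n^\rho$-approximation for instances with equal costs and $L\le n^\lambda$ runs in time $2^{n^{\gamma-\epsilon}}$. For $\lambda=0$ this also holds with equal prices.

*Proof:* If $\lambda>\rho$, replacing $\lambda$ by $\rho$ shrinks the class of instances and leaves $\gamma$ unchanged. So assume $\lambda\le\rho$, which gives $\gamma=1+\lambda-2\rho$. We may take $\epsilon$ rational. Put $\delta=\epsilon/4$, and choose $\eta>0$ so small that
$$(1+\eta)(\gamma-\epsilon)<\gamma-3\delta,\qquad(1-2\eta)(\rho+\delta)>\rho. \tag{3}$$

Take $F_0$ from Theorem 5.3. By taking disjoint copies, we may assume $N_0\ge s$. Put
$$n=\lceil N_0^{1/(\gamma-3\delta)}\rceil,\qquad\Lambda=\lfloor n^\lambda\rfloor,\qquad z=d^h,$$
where $h$ is the least integer with $d^h\ge n^{\rho+\delta}$. Thus $h=O(\log n)$ and $z\le dn^{\rho+\delta}$.

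We use the randomized graph product of Berman and Schnitger [16]. Sample $N_0z$ independent uniform $h$-tuples of vertices of $F_0$, and give each an independent uniform level in $\{0,\dots,\Lambda-1\}$. The vertices of $F$ are the samples whose entries form an independent set of $F_0$. Two samples are adjacent if an entry of one is adjacent to an entry of the other. Below we use the Chernoff bound $\Pr[Z\ge a]\le2^{-a}$, valid for binomial $Z$ and $a\ge6\,\mathbb EZ$.

Suppose that the formula is satisfiable. Each sample lies inside a fixed maximum independent set of $F_0$ with probability at least $z^{-\eta}$. Such samples are pairwise nonadjacent. By the lower-tail Chernoff bound, $\alpha(F)\ge N_0z^{1-\eta}/2$ with high probability.

Suppose that it is unsatisfiable. The entries of an independent set of $F$ form an independent set of $F_0$. A fixed independent set of $F_0$ contains at most $N_0z^\eta$ samples in expectation. A union bound over at most $2^{N_0}$ sets gives $\alpha(F)\le6N_0z^\eta$ with high probability.

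Next we bound the degrees. The entries of a given sample have at most $hd$ neighbors in $F_0$. So the sample has at most $h^2dz/\Lambda$ neighbors on a given level in expectation. Put $\Delta=\lceil6h^2dz/\Lambda\rceil$, which is at least $n^\delta$ because $\lambda\le\rho$. By a union bound, with high probability no sample has more than $\Delta$ neighbors on any level. Moreover, for large $s$,
$$N_0z(\Delta+1)=O\big(n^{\gamma-3\delta+2(\rho+\delta)-\lambda}\log^2n\big)=O(n^{1-\delta}\log^2n)\le n .$$

Apply Lemma 5.1. The optima in the two cases differ by a factor of at least $z^{1-2\eta}/24$. By (3), this exceeds $n^\rho$ for large $s$. So an $n^\rho$-approximation decides the formula with bounded error. Also by (3), $n^{\gamma-\epsilon}=o(s)$, which contradicts rETH. When $\lambda=0$ we have $\Lambda=1$, so the argument applies to equal prices. ■

## VI. DIFFERENT PRICES-DIFFERENT COSTS

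We now match these lower bounds in the unrestricted problem. To apply Lemma 4.3 we need to compute $P_t$, and we need to cover an optimal solution with few bands.

**Lemma 6.1:** An optimal solution among those with at most $t$ stores exists and can be found in time $n^{O(t)}$.

*Proof:* Take any solution with at most $t$ stores. Close the stores without buyers, and fix the sets $B_j$. Initially call all stores *free*. Raise the prices of all free stores at the same rate. Stop as soon as some $i\in B_j$, with $j$ free, is indifferent between $j$ and either not buying or a frozen store. Then *freeze* $j$, and repeat until no store is free.

Throughout this process, $j$ remains a best choice of nonnegative utility for every $i\in B_j$. Since ties go to the higher price, the final profit is at least the original one.

Each final price $\pi(j)$ equals either $v_{i,j}$ or $\pi(j')+v_{i,j}-v_{i,j'}$, for some location $i$ and some store $j'$ frozen earlier. The final solution is therefore described by a sequence of at most $t$ pairs $(j,i)$ or triples $(j,i,j')$. There are $n^{O(t)}$ such sequences. We evaluate all that describe valid solutions and keep the best. ■

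**Lemma 6.2:** For any $\tau>0$, the offers $(j,v_{i,j})$ with $v_{i,j}>0$ can be partitioned in polynomial time into bands, at most $L$ of which have $H\ne\emptyset$. These bands cover every solution.

*Proof:* Suppose first that $L$ is the number of values $\langle v_{i,j}\rangle$. Group the offers $(j,p)$ by $a=\langle p\rangle$, and give each group the set $H=\{i:ak_i\ge\tau\}$. Condition (1) follows from $a\le p<2a$.

Otherwise $L$ is the number of values $\langle k_i\rangle$. Group the offers by the set $H=\{i:p\langle k_i\rangle\ge\tau\}$. Condition (1) follows from $\langle k_i\rangle\le k_i<2\langle k_i\rangle$. A nonempty set $H$ of this form is determined by the smallest value $\langle k_i\rangle$ in it, so there are at most $L$ such sets.

Finally, a store with $q_j>0$ has $B_j\ne\emptyset$ and $\pi(j)>0$. It is covered by the offer $(j,\min_{i\in B_j}v_{i,j})$. ■

We can now prove the main theorem.

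**Theorem 6.3:** For every integer $r\ge1$, "Different prices-Different costs" has a deterministic $(2r+1)$-approximation running in time $n^{O(t)}$, where
$$t=\left\lceil\min\left\{\frac nr,\ \frac{2nL}{r^2}\right\}\right\rceil .$$
In particular, for every fixed $\epsilon>0$ it has a polynomial-time $(\epsilon\sqrt{nL}+3)$-approximation.

*Proof:* Run Algorithm 2. Its running time follows from Lemmas 6.1 and 6.2. If $t\ge n/r$ or $P_t=0$, then Lemma 4.1 gives $\mathrm{OPT}\le rP_t$. Otherwise $t\ge2nL/r^2$ and $P_t>0$. By Lemma 6.2, Lemma 4.3 then applies with $b=L$.

For the last statement take $r=\lceil\epsilon\sqrt{nL}/2\rceil$, which gives $t\le\lceil8/\epsilon^2\rceil$. ■

---
**Algorithm 2** "Different Prices-Different Costs" chain store pricing

1. Find a best solution with at most $t$ stores (Lemma 6.1), and let $P_t$ be its profit.
2. **if** $P_t=0$, **return** the empty solution.
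3. Set $\tau=rP_t/(2n)$ and form the bands of Lemma 6.2.
4. Run Algorithm 1 separately on each band.
5. **return** the most profitable solution found in lines 1 and 4.
---

For $L\le n^\lambda$ and $r=\lfloor(n^\rho-1)/2\rfloor$ we get $t=O(n^\gamma)$, with $\gamma$ as in Theorem 5.4. So ratio $n^\rho$ takes time $2^{O(n^\gamma\log n)}$, which matches that theorem. Theorem 4.4 gives the corresponding bound for equal prices, with $\gamma=1-2\rho$.

## VII. CONCLUSION

Unless P = NP, the best polynomial-time ratio for chain store pricing has exponent $1/2$ with equal prices, and exponent $(1+\lambda)/2$ with different prices and $L\le n^\lambda$. These exponents are the same for equal and for different establishment costs. Under rETH, our algorithms also have essentially optimal running time for every smaller polynomial ratio. Factors of order $n^{o(1)}$ remain open. In particular, we do not know whether different prices admit an $O(\sqrt n)$-approximation for all polynomially bounded populations.

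## REFERENCES

[1] M. Fazli, N. Nikparto, M. Saghaian, Envy Free Chain Store Pricing, manuscript.

[2] V. Guruswami, J. D. Hartline, A. R. Karlin, D. Kempe, C. Kenyon, F. McSherry, On Profit-Maximizing Envy-Free Pricing, SODA 2005, 1164-1173.

[3] N. Chen, A. Ghosh, S. Vassilvitskii, Optimal Envy-Free Pricing with Metric Substitutability, EC 2008, 60-69.

[4] G. Nemhauser, L. Wolsey, M. Fisher, An Analysis of Approximations for Maximizing Submodular Set Functions I, Mathematical Programming 14 (1978), 265-294.

[5] U. Feige, N. Immorlica, V. S. Mirrokni, H. Nazerzadeh, PASS Approximation: A Framework for Analyzing and Designing Heuristics, Algorithmica 66 (2013).

[6] A. A. Ageev, M. I. Sviridenko, An 0.828-Approximation Algorithm for the Uncapacitated Facility Location Problem, Discrete Applied Mathematics 93 (1999).

[7] C. Harshaw, M. Feldman, J. Ward, A. Karbasi, Submodular Maximization Beyond Non-negativity: Guarantees, Fast Algorithms, and Applications, ICML 2019.

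[8] Y. Chen, A. Kuhnle, Curvature Beyond Positivity: Greedy Guarantees for Arbitrary Submodular Functions, arXiv:2605.07902, 2026.

[9] A. A. Panin, A. V. Plyasunov, On Complexity of Bilevel Problems of Location and Pricing, Diskretnyi Analiz i Issledovanie Operatsii 21(5) (2014), 54-66.

[10] D. Lehmann, L. I. O'Callaghan, Y. Shoham, Truth Revelation in Approximately Efficient Combinatorial Auctions, JACM 49 (2002).

[11] S. Dobzinski, N. Nisan, M. Schapira, Truthful Randomized Mechanisms for Combinatorial Auctions, STOC 2006.

[12] P. Briest, P. Krysta, Buying Cheap is Expensive: Hardness of Non-Parametric Multi-Product Pricing, SODA 2007, 716-725.

[13] P. Chalermsook, B. Laekhanukit, D. Nanongkai, Independent Set, Induced Matching, and Pricing: Connections and Tight (Subexponential Time) Approximation Hardnesses, FOCS 2013, 370-379. Theorem numbers refer to arXiv:1308.2617.

[14] A. Aouad, V. Farias, R. Levi, D. Segev, The Approximability of Assortment Optimization Under Ranking Preferences, Operations Research 66(6) (2018), 1661-1669.

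[15] D. Zuckerman, Linear Degree Extractors and the Inapproximability of Max Clique and Chromatic Number, Theory of Computing 3 (2007), 103-128.

[16] P. Berman, G. Schnitger, On the Complexity of Approximating the Independent Set Problem, Information and Computation 96 (1992).
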